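# Globally Attractive Interior Equilibria of Lotka-Volterra Systems Can Be Unstable Exactly in Dimension Five and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $n\ge5$ we construct a competitive $n$-species Lotka-Volterra system whose interior equilibrium attracts all positive solutions but is not Lyapunov stable. The dimension is optimal: for $n\le4$, even local attractivity implies stability. Consequently, global attractivity of the interior equilibrium always yields a LaSalle function on the open orthant if and only if $n\le4$. The five-species examples do not satisfy the recent criterion of Karafyllis with the whole orthant as trapping region, although they accumulate at a system that does.

## 1. Introduction

An interior equilibrium of a population model can describe lasting coexistence in two senses. It is globally attractive if all positive solutions converge to it, and it is stable if small disturbances remain small. For general differential equations the first property does not imply the second, as Vinograd's planar example shows (see [12] and [4]). Lotka-Volterra systems are much more rigid, and one may ask whether the implication holds for them.

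Two standard criteria give global attractivity for a general interaction matrix:

**(A)** the Volterra-Lyapunov conditions (see [3, 6]);

**(B)** the eigenvector conditions of Baigent and Hou [1], which extend work of Zeeman and Zeeman [14].

Karafyllis [8] unified and extended both by applying LaSalle's principle to a larger family of functions. The conclusions in [8] assert attractivity only, and that paper ends by calling for less demanding conditions. Two questions arise. Can attractivity hold without stability? Can a still larger family of functions cover every globally attractive system?

We answer both questions in every dimension. With at most four species, attractivity forces stability (Theorem 1). With five or more species there are competitive systems with a globally attractive, unstable interior equilibrium (Theorem 2). For these systems, no continuous function on the open orthant satisfies LaSalle's conditions. We are not aware of an earlier Lotka-Volterra example of this kind in any dimension.

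The examples are perturbations of a system with a semidefinite Volterra-Lyapunov matrix and two oscillatory modes of equal frequency. Section 2 states the results. Section 3 describes the examples and compares them with earlier work. Section 4 contains the proofs, which need no computer calculation, and Section 5 lists what remains open.

**Notation.**

- $\mathbb R^n_+$ is the closed orthant and $1_n=(1,\dots,1)^T$. A solution is *positive* if it lies in $\operatorname{int}(\mathbb R^n_+)$.
- $x\circ y$ is the componentwise product, and $\ln x$ is taken componentwise. A bar denotes complex conjugation.
- $C^S=\frac12(C+C^T)$ for a square matrix $C$.
- A function $X:\mathbb C\to\mathbb C$ is also regarded as a planar vector field, with real Jacobian matrix $\nabla X$.

## 2. Main Results

After rescaling, a Lotka-Volterra system with an interior equilibrium reads

$$\dot x=\operatorname{diag}(x)A(x-1_n),\qquad x\in\mathbb R^n_+ .\tag{1}$$

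The system is *competitive* if all entries of $A$ are negative. The equilibrium $1_n$ is:

- *attractive* if all solutions starting in some neighborhood of it converge to it;
- *globally attractive* if all positive solutions converge to it;
- *stable* if it is stable in the sense of Lyapunov.

A *LaSalle function* is a continuous function $U:\operatorname{int}(\mathbb R^n_+)\to\mathbb R$ that is non-increasing along positive solutions and non-constant along every positive solution defined on all of $\mathbb R$, except $x\equiv1_n$. We do not require smoothness, definiteness or properness.

**Theorem 1:** *Suppose that $1_n$ is attractive for (1). Then $\det A\ne0$, $\operatorname{tr}A<0$, and no eigenvalue of $A$ has positive real part. If $1_n$ is also unstable, then $A$ has at least four purely imaginary eigenvalues, counted with multiplicity, and $n\ge5$.*

**Theorem 2:**

**(a)** *For every $n\ge5$ there is a competitive system (1) for which $1_n$ is globally attractive and unstable.*

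**(b)** *For $n=5$, the matrices of such systems accumulate at a matrix $A_0$ with negative entries that has the following property: for some $h\in\operatorname{int}(\mathbb R^5_+)$, the matrix $(\operatorname{diag}(h)A_0)^S$ is negative semidefinite and*

$$W(x)=\sum_{j=1}^5h_j(x_j-1-\ln x_j)\tag{2}$$

*is a LaSalle function.*

The systems in (a) are permanent, because they are competitive and $1_n$ is globally attractive.

**Proposition 1:** *Suppose that $1_n$ is globally attractive. If (1) has a LaSalle function, or satisfies the assumptions of [8, Theorem 1] with $F=\mathbb R^n_+$, then $1_n$ is stable.*

**Corollary 1:** *For a given $n$, the following are equivalent:*

**(i)** $n\le4$;

**(ii)** *whenever $1_n$ is globally attractive for (1), it is stable;*

**(iii)** *whenever $1_n$ is globally attractive for (1), there is a LaSalle function.*

*The same equivalence holds within the class of competitive systems.*

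Indeed, Theorem 1 gives (i)⇒(ii). The converse Lyapunov theorem [9], which provides a smooth strict Lyapunov function for a globally asymptotically stable equilibrium, gives (ii)⇒(iii) in the coordinates $\ln x$. Theorem 2 and Proposition 1 give (iii)⇒(i).

## 3. Examples and Comparison with Existing Results

**Example 1:** Let $n=5$, and let the parameter $\lambda=(\gamma,\theta,\varepsilon,\eta,\mu)$ be close to $\lambda_*=(2,1,0,0,0)$. Put $\xi=x-1_5$. We write vectors in the coordinates

$$(P,Q,p,q,w)=(\xi_1+\xi_2,\ \xi_1-\xi_2,\ \xi_3+\xi_4,\ \xi_3-\xi_4,\ -\xi_5/\theta).$$

In these coordinates

$$\xi\circ\xi'=\left(\tfrac{PP'+QQ'}2,\ \tfrac{PQ'+QP'}2,\ \tfrac{pp'+qq'}2,\ \tfrac{pq'+qp'}2,\ -\theta ww'\right).\tag{3}$$

For $\varepsilon>0$ set

$$c_1=\frac{1+\varepsilon}{\varepsilon},\qquad c_2=(1+\varepsilon)(1-\varepsilon+\varepsilon\gamma^2),\qquad \kappa=1+\frac{\gamma^2}{c_1}+\frac{\varepsilon^2}{c_2}.$$

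Take the weights $h_1=h_2=2c_1$, $h_3=h_4=2$, $h_5=c_2/\theta^2$, and the bilinear form

$$\langle\xi,\xi'\rangle=\sum_jh_j\xi_j\xi_j'=c_1(PP'+QQ')+pp'+qq'+c_2ww'.$$

Define

$$\begin{gathered}v_1=(0,-i\varepsilon\gamma,\varepsilon,-i,1),\qquad v_2=(1,i,-\gamma,-i\gamma,0),\\ e=\kappa^{-1}(\gamma/c_1,0,1,0,-\varepsilon/c_2),\qquad d=(0,1,0,0,0),\qquad \ell(\xi)=\gamma P+p-\varepsilon w .\end{gathered}$$

Substitution gives, for $j,k\in\{1,2\}$,

$$\langle v_j,v_k\rangle=0,\quad \ell(v_j)=\ell(d)=0,\quad \ell(e)=1,\quad\langle e,\xi\rangle=\ell(\xi)/\kappa.\tag{4}$$

The vectors $v_1,v_2,\bar v_1,\bar v_2,e$ depend analytically on the parameters and form a basis of $\mathbb C^5$, including at $\varepsilon=0$. Let $\Omega$ be the real linear map with $\Omega v_j=iv_j$ and $\Omega e=0$. For $\eta>0$ define

$$A\xi=\Omega\xi-\eta^{-1}\ell(\xi)(e-\mu d).\tag{5}$$

This matrix is diagonalizable, with eigenvalues $i,i,-i,-i,-1/\eta$. By (4), $\langle\xi,\Omega\xi\rangle=0$. Hence the function (2) satisfies

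$$\dot W=-\frac\eta\kappa s^2+\mu c_1Qs,\qquad s=\ell(\xi)/\eta.\tag{6}$$

In Section 4 we fix a small $\varepsilon>0$, set $\eta=\varepsilon^3$, and then take a much smaller $\mu>0$. The implicit function theorem supplies $\gamma$ and $\theta$ for which $1_5$ is globally attractive and unstable.

The mechanism is as follows. Small oscillations have two complex amplitudes. For one value of their ratio the two modes lock together and gain energy. The lock is marginal at zero amplitude, and fifth-order terms destroy it at small positive amplitude. Thus a solution starting arbitrarily close to $1_5$ can grow to a fixed size. It then slips out of the lock, never regains it, and decays. $\triangleleft$

I. Relation with the criterion in [8]

Theorem 1 of [8] combines algebraic conditions on $A$ with an invariance condition inside a closed trapping region $F$. All applications in [8] take $F$ to be the whole orthant. In that case the assumptions provide an affine function $S$ and a set $C$ with the following properties, which are all that we use.

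- **(K1)** $S(1_n)>0$, and $\dot S>0$ at interior points where $S=0$ (equation (25) of [8]).
- **(K2)** For each compact subset of $\{x\in\operatorname{int}(\mathbb R^n_+):S(x)>0\}$ there is a smooth function $U$, defined near that subset, with $\dot U\le0$ on it and $\dot U<0$ at its points outside $C$ (equation (32) of [8], with $c$ large).
- **(K3)** The only positive solution defined on $\mathbb R$ and contained in $C$ is $x\equiv1_n$.

Proposition 1 therefore strengthens Corollaries 1–3 of [8], for $F=\mathbb R^n_+$, to global asymptotic stability. It also shows that this form of the criterion, which includes (A) and (B), misses the systems of Theorem 2(a). In contrast, $A_0$ satisfies the criterion, with $k=h$, $b=0$ and $p=q=0$ in the notation of [8].

II. Relation with results on local and global stability

The Hofbauer-Sigmund conjecture concerns the opposite implication, from a strong form of local stability (D-stability) to global stability. Wang, Shao and Dai [13] prove it for three species and cite a recent counterexample with four. Those systems have Hurwitz matrices, which excludes the phenomenon studied here.

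III. Relation with earlier constructions

Smale [10] realized arbitrary dynamics in competitive systems with general nonlinear growth rates. That construction does not give the affine growth rates in (1). Hofbauer and So [7] used a center manifold calculation to obtain multiple limit cycles in competitive Lotka-Volterra systems. We follow the same general approach, but we must also exclude all non-trivial recurrence in the open orthant. The weighted Liouville formula and the time-average argument used below are classical (see [6]). The passage from $n$ to $n+1$ species uses Hofbauer's correspondence with replicator equations [5].

## 4. Proofs

We use the following standard facts.

**Center Manifold Theorem (see [2, 11]):** *Consider a smooth family of vector fields with a common equilibrium whose eigenvalues have non-positive real parts, the number of imaginary eigenvalues being constant. There are local center manifolds of any prescribed finite smoothness, jointly in the state and the parameters. Their Taylor expansions solve the formal invariance equation. Every solution that remains sufficiently close to the equilibrium is exponentially asymptotic to a solution on the center manifold, and the required closeness is locally uniform in the parameters. Stability on the center manifold implies stability.*

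**Proof of Theorem 1:** If $A$ were singular, a line of equilibria would pass through $1_n$. Hence $\det A\ne0$.

Let $u=\ln x$ and $a=(A_{11},\dots,A_{nn})^T$. The divergence of the vector field in the coordinates $u$ is

$$a^Tx=\operatorname{tr}A+\frac d{dt}\left(a^TA^{-1}u\right).$$

So the time-$t$ map multiplies the measure $\exp(-a^TA^{-1}u)\,du$ by $\exp(t\operatorname{tr}A)$. Fix a ball in the basin of attraction. For large $t$, a subset carrying at least half of its measure is mapped into any prescribed neighborhood of $u=0$. Such neighborhoods have arbitrarily small measure, so $\operatorname{tr}A<0$.

If an eigenvalue had positive real part, every solution converging to $1_n$ would eventually lie in a local center-stable manifold of positive codimension. The basin would then have measure zero, which is impossible.

If $A$ has no imaginary eigenvalues, then $1_n$ is stable. Suppose that it has exactly two. The flow on the two-dimensional center manifold has an increasing return map on a short ray from the equilibrium. By attractivity this map has no fixed points near the equilibrium, apart from the equilibrium itself. So it moves all nearby points inward, or it moves them all outward.

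In the first case $1_n$ is stable. In the second case, only the constant solution on the center manifold remains near $1_n$. Every convergent solution then converges exponentially and lies in the stable manifold, which has codimension two. This again contradicts attractivity.

Instability therefore requires at least four imaginary eigenvalues, and $\operatorname{tr}A<0$ requires one more eigenvalue. $\triangleleft$

**Proof of Proposition 1:** Suppose that $1_n$ is unstable. Then there is a small closed ball centered at $1_n$ whose boundary is reached by solutions starting arbitrarily close to $1_n$. Shift the first hitting times to zero and pass to a limit. This gives a non-constant solution $x(t)$ that lies in the ball for all $t\le0$.

Let $U$ be the LaSalle function, or the function given by (K2) for the ball. It is constant on the $\alpha$-limit set of $x$, which is compact and invariant. By the definition of a LaSalle function, or by (K3), this set is $\{1_n\}$. By global attractivity, also $x(t)\to1_n$ as $t\to+\infty$.

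A LaSalle function would now be monotone along $x$ with equal limits at both ends, and hence constant, a contradiction. Under the assumptions of [8], (K1) shows that the compact closure of the orbit lies in $\{S>0\}$. The function given by (K2) for this closure is constant along $x$, which contradicts (K3). $\triangleleft$

**Proof of Theorem 2:** Steps 1–3 treat Example 1, and Step 4 treats $n>5$.

**Step 1: The normal form.** Write the system as

$$\dot\xi=(1_5+\xi)\circ\big(\Omega\xi-s(e-\mu d)\big),\qquad \ell(\xi)=\eta s.\tag{7}$$

This also makes sense for $\eta=0$. Applying $\ell$ then determines $s$ as an analytic function of $\xi$, and (7) becomes a differential equation on $\ker\ell$ near $0$.

For $z\in\mathbb C^2$ put $\chi=z_1v_1+z_2v_2$. The *$k$-th harmonic* of a power series in $z,\bar z$ consists of the monomials that are multiplied by $e^{ikt}$ under $z\mapsto e^{it}z$. We denote it by a subscript for scalar quantities, as in $P_k$ and $s_k$, and by $\xi^{[k]}$ for the vector $\xi$. A superscript $(j)$ denotes the part of degree $j$.

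We seek real formal series $\xi=\chi+\bar\chi+O(|z|^2)$ and $s=O(|z|^2)$ that solve (7) when $\dot z=iz+f(z)$. We require that both components of $f=(f_1,f_2)$ contain first harmonics only, and we normalize by $w_1=z_1$, $P_1=z_2$. In each degree, the equation for the harmonic $k\ge0$ is

$$(ik-\Omega)\xi^{[k]}+s_k(e-\mu d)+\delta_{k1}(f_1v_1+f_2v_2)=\text{known terms}.$$

Applying $\ell$ determines $(1+ik\eta)s_k$. For $k\ne1$, the map $ik-\Omega$ is invertible on $\ker\ell$. For $k=1$, the components along $v_1,v_2$ determine $f$, and the remaining components together with the normalization determine $\xi^{[1]}$.

Thus the series exist and are unique. Their coefficients are analytic in $\lambda$ near $\lambda_*$, including at $\eta=0$. For $\eta>0$, the flow on the center manifold is

$$\dot z=iz+f^{(3)}(z)+f^{(5)}(z)+O(|z|^6),\tag{8}$$

locally uniformly in $\lambda$. For bounded $\zeta=z_1/z_2$ and $I=|z_2|^2$, this gives

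$$\dot\zeta=I\big(X(\zeta)+IY(\zeta)+O(I^{3/2})\big),\qquad \dot I=I^2\big(2\operatorname{Re}f_2^{(3)}(\zeta,1)+O(I)\big).\tag{9}$$

Here $X(\zeta)=f_1^{(3)}(\zeta,1)-\zeta f_2^{(3)}(\zeta,1)$, and $Y$ is defined in the same way from $f^{(5)}$.

Let $\Pi$ and $\bar\Pi$ be the spectral projections of $\Omega$ for $i$ and $-i$. Set

$$\Lambda=\frac{1+i\eta}{1+2i\eta},\qquad T=\tfrac23\bar\Pi+\Lambda\,e\,\ell,\qquad L=\ell(\chi\circ\chi),\qquad m=\bar\chi\circ T(\chi\circ\chi).$$

When a function of $z$ is written as a function of $\zeta$, it is evaluated at $z=(\zeta,1)$.

Claim 1: For $\mu=0$,

$$f_1^{(3)}v_1+f_2^{(3)}v_2=-i\Pi m,\qquad s_2^{(2)}=\frac{iL}{1+2i\eta},\qquad s_1^{(3)}=\frac{-i\ell(m)}{1+i\eta}.\tag{10}$$

If also $\varepsilon=\eta=0$, then

$$L=-\tfrac12\zeta(\zeta+2\gamma),\qquad 6iX(0)=\gamma(1+\gamma)(\gamma/2-1),\tag{11}$$

and for $\gamma=2$,

$$6iX=7\zeta-(1+6\theta)\bar\zeta+(\tfrac32-\theta)(\zeta^2+2|\zeta|^2)+(\theta^2+\tfrac34)|\zeta|^2\zeta.\tag{12}$$

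At $\lambda_*$ we have $s_1^{(3)}(0)=2i$ and $s_1^{(3)}(-4)=22i/3$.

Proof of Claim 1: By continuity it suffices to prove (10) for $\eta>0$, when $\dot\xi=A\xi+\xi\circ A\xi$. In degree two, the zeroth harmonic vanishes and $\xi^{[2]}=i(2i-A)^{-1}(\chi\circ\chi)$. In degree three, the first harmonic of $\xi\circ A\xi$ is $\bar\chi\circ(A-i)\xi^{[2]}$. This equals $-im$, because $(A-i)(2i-A)^{-1}=-T$. Formula (10) follows.

Now let $\varepsilon=\eta=0$ and $B=\frac13\big(\gamma(1+\gamma)+\gamma\zeta-\theta\zeta^2\big)$. Using (3), we obtain

$$\begin{aligned}\chi&=\big(1,\ i,\ -\gamma,\ -i(\gamma+\zeta),\ \zeta\big),\\ \chi\circ\chi&=\big(0,\ i,\ L,\ i\gamma(\gamma+\zeta),\ -\theta\zeta^2\big),\\ T(\chi\circ\chi)&=-\tfrac13\bar v_2+B\bar v_1+Le,\\ m&=\Big(0,\ \tfrac i3,\ \tfrac12\big[\tfrac\gamma3\bar\zeta-\gamma L-(\gamma+\bar\zeta)B\big],\ \tfrac i2\big[\gamma(\tfrac\gamma3-B)+(\gamma+\bar\zeta)(\tfrac\gamma3+L)\big],\ -\theta\bar\zeta B\Big),\end{aligned}$$

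with $L$ as in (11). The coefficients of $v_1$ and $v_2$ in a vector are $\frac12\big(w+i(q+\gamma Q)\big)$ and $\frac12(P-iQ)$. Hence $f_2^{(3)}(\zeta,1)=-i/6$, and

$$\begin{aligned}6iX&=-\zeta-\tfrac\gamma2\bar\zeta-\gamma(1+\gamma)+3B(\tfrac\gamma2-\theta\bar\zeta)-\tfrac32(\gamma+\bar\zeta)L,\\ s_1^{(3)}&=\tfrac i2\big[\gamma L+(\gamma+\bar\zeta)B-\tfrac\gamma3\bar\zeta\big].\end{aligned}$$

The remaining assertions follow by substitution. $\triangleleft$

Claim 2: At $\lambda_*$ we have $Y(0)=-2i/3$.

Proof of Claim 2: Put $g=q+2Q$ and $D=\frac12(P^2-Q^2)$. At $\lambda_*$ we have $p=-2P$, and (7) becomes

$$\begin{gathered}\dot P=Q,\qquad\dot Q=-P-D,\qquad \dot w=-g+wg,\qquad \dot g=w+G,\\ G=-6D-(Pw+Qg)+s(Q-\tfrac12g),\qquad s=Ps+Pg-Qw+\tfrac12gw.\end{gathered}\tag{13}$$

Evaluate all harmonics at $z=(0,r)$ with $r>0$. Since $X(0)=0$, we have $f_1=Y(0)r^5+O(r^7)$. Through degree four, differentiation therefore multiplies the $k$-th harmonic by $ik\omega$, where $\omega=1-r^2/6$.

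Applying this to $\frac d{dt}\ln(1_5+\xi)=\Omega\xi-se$ shows that the zeroth harmonics of $\xi$ and $s$ are $O(r^6)$. Moreover $P_1=r$, $w_1=0$ and $g_1=O(r^5)$. Through degree four, (13) gives

$$\begin{gathered}Q_k=ik\omega P_k,\qquad (k^2\omega^2-1)P_k=D_k,\\ g_k=-ik\omega w_k+(wg)_k,\qquad (k^2\omega^2-1)w_k=G_k-ik\omega(wg)_k.\end{gathered}$$

*Degree two.* We find

$$D_2=r^2,\quad P_2=\tfrac13r^2,\quad Q_2=\tfrac{2i}3r^2,\quad w_2=-2r^2,\quad g_2=4ir^2,\quad s_2=0.$$

*Degree three.* Here $D_3=r^3$, so $G_3=-6r^3-(rw_2+irg_2)=0$. Thus $w_3,g_3=O(r^5)$. Also

$$s_1=rg_2+irw_2=2ir^3,\qquad s_3=rg_2-irw_2=6ir^3.$$

*Degree four.* Modulo $O(r^6)$, we have $s_2=r(s_1+s_3)=8ir^4$ and

$$G_2=-6D_2+ir(s_1-s_3)=-6D_2+4r^4.$$

Hence $w_2=-6P_2+\frac43r^4$ and $g_2=-2i\omega w_2$, again modulo $O(r^6)$.

*Degree five.* Modulo $O(r^7)$,

$$\begin{aligned}D_1&=(1-2\omega^2)rP_2-5P_3\bar P_2,\\ (Pw+Qg)_1&=(1-2\omega^2)rw_2-5P_3\bar w_2=-6D_1-\tfrac43r^5,\\ \big(s(Q-\tfrac12g)\big)_1&=-irs_2-\tfrac{4i}3r^2\bar s_1+\tfrac{4i}3r^2s_3=\big(8-\tfrac83-8\big)r^5.\end{aligned}$$

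Thus $G_1=-\frac43r^5+O(r^7)$, while $(wg)_1=O(r^7)$. The linear parts of $w_1$ and $g_1$ are $z_1$ and $-iz_1$. So in degree five, the first harmonics of the equations for $w$ and $g$ read

$$f_1=-g_1,\qquad ig_1-if_1=G_1.$$

Therefore $f_1=\frac i2G_1=-\frac{2i}3r^5$ in that degree. $\triangleleft$

**Step 2: The matrix $A_0$.** Let $\mu=0$. The vectors with $P,p,w$ real and $Q,q$ imaginary form a real vector space. It is closed under $\circ$ and has the basis $v_1,v_2,\bar v_1,\bar v_2,e$. Hence (10) gives

$$6iX=\Gamma_1+\Lambda L\Gamma_2,$$

where $L(\zeta)$, $\Gamma_1(\zeta,\bar\zeta)$ and $\Gamma_2(\zeta,\bar\zeta)$ are polynomials whose coefficients are real, independent of $\eta$, and analytic in $(\gamma,\theta,\varepsilon)$. At $\lambda_*$ we have $\Gamma_2=-\frac32(\bar\zeta+2)$.

Set $\eta=\varepsilon^3$, and consider three real equations for real unknowns $(\zeta_0,\gamma,\theta)$:

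$$L(\zeta_0)=0,\qquad\Gamma_1(\zeta_0,\zeta_0)=0,\qquad 36\det\nabla X(\zeta_0)=0.\tag{14}$$

By (11) and (12), $(0,2,1)$ is a solution for $\varepsilon=0$. The Jacobian matrix there is triangular with diagonal entries $-2,3,-84$. So (14) has a nearby solution for all small $\varepsilon>0$. Let $A_0$ be the corresponding matrix (5). Note that $X(\zeta_0)=0$.

In the original coordinates $\xi_1,\dots,\xi_5$, all components of $e$ and all coefficients of $\ell$ are at least $\varepsilon/2$ for small $\varepsilon$. Since $\Omega$ is bounded and $\eta=\varepsilon^3$, all entries of $A_0$ are negative for small $\varepsilon$.

Claim 3: For small $\varepsilon>0$, the only solution $x:[0,\infty)\to\mathbb R^5_+$ of the system with matrix $A_0$ that satisfies $\ell(\xi)\equiv0$ and $x_5(0)\le6$ is $x\equiv1_5$.

Proof of Claim 3: Such solutions solve $\dot x=x\circ\Omega\xi$. We first show that at $\lambda_*$ this system has no solution $[0,\infty)\to\mathbb R^5_+$ with $\ell(\xi)\equiv0$ other than $1_5$. The equations are

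$$\begin{gathered}\dot x_1=-x_1\xi_2,\quad\dot x_2=x_2\xi_1,\quad\dot x_3=x_3(2\xi_2+\tfrac w2),\quad\dot x_4=-x_4(2\xi_1+\tfrac w2),\quad\dot x_5=x_5g,\\ w=1-x_5\le1,\qquad 2x_1+2x_2+x_3+x_4=6.\end{gathered}\tag{15}$$

They imply (13) with $s=0$.

If $x_2\equiv0$, then boundedness of $x_1$ forces $x_1\equiv0$. If $x_1\equiv0$, then $x_2,x_3\to0$, and $\dot x_4\ge\frac32x_4$ forces $x_4\equiv0$. This contradicts the last equation in (15). Thus $(x_1,x_2)$ is a positive solution of the classical predator-prey system.

If this solution is constant, then $P=Q=0$, and (13) gives $gw=0$ and $\dot g=w$. So $g$ is constant and $w=0$. The equation for $\dot w$ then gives $g=0$, and $x\equiv1_5$.

Otherwise, choose a time interval on which $PQ\ne0$. The last equation in (13) is equivalent to $q(w+2P)=-4PQ$. Hence $q\neq0$ and $w=-2P(1+\rho)$, where $\rho=2Q/q$. Use $P$ as the independent variable. By (15), $x_1x_2=c\exp(P)$ and $x_3x_4=c'\exp(-2P)$ with $c>0$ and $c'\ge0$. Therefore

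$$\rho^2=R(P):=\frac{(P+2)^2-4c\exp(P)}{(1-P)^2-c'\exp(-2P)}.$$

The equation $\dot w=-g(1-w)$ becomes $dw/dP=-2(1+1/\rho)(1-w)$, that is,

$$R-1+\tfrac12PR'-2P(1+R)=4P\rho.$$

Squaring gives an identity between meromorphic functions of $P$. It holds on an interval, hence everywhere. For large real $P$ its left side is non-negative, while its right side $16P^2R$ is negative. This contradiction settles the case $\lambda_*$.

Suppose now that the claim fails for a sequence $\varepsilon_j\to0$, with solutions $x^j$. The points $x^j(0)$ are bounded. Every limit point starts a solution of (15), which is global because $x_1,\dots,x_4$, and hence $g$, are bounded. Therefore $x^j(0)\to1_5$.

Each $x^j$ also solves (7) with $\eta=\mu=0$ and $s\equiv0$. Use the coordinates $z$ of Step 1 for that equation, and let $z^j\ne0$ be the initial value. On $[0,2\pi]$ we have $z(t)=e^{it}z^j+O(|z^j|^3)$, uniformly in $j$. Taking the second and first Fourier coefficients of $s\equiv0$ gives

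$$s_2^{(2)}(z^j)=O(|z^j|^4),\qquad s_1^{(3)}(z^j)=O(|z^j|^4).$$

A limit point of $z^j/|z^j|$ is then a common zero of these two forms at $\lambda_*$. By Claim 1, the first form vanishes only in the directions $\zeta=0$ and $\zeta=-4$, where the second does not vanish. $\triangleleft$

We next reduce the equation $X=0$ to one variable. Near $(\zeta,\lambda)=(0,\lambda_*)$, the equation $\operatorname{Re}X=0$ determines $\operatorname{Im}\zeta$ as a function of $u=\operatorname{Re}\zeta$ and $\lambda$. Let $\varphi(u;\lambda)$ be the value of $-\operatorname{Im}X$ on this curve. By (11) and (12),

$$\varphi(u;\lambda_*)=\tfrac14u^2+\tfrac7{24}u^3,\qquad\partial_\gamma\varphi(0;\lambda_*)=\tfrac12.\tag{16}$$

Zeros of $X$ near $0$ correspond to zeros of $\varphi$, and $\nabla X$ is singular exactly at the multiple zeros.

Claim 4: For small $\varepsilon>0$, the field $X$ of $A_0$ satisfies $\operatorname{tr}\nabla X(\zeta_0)<0$. It has a hyperbolic sink $\zeta_s\neq\zeta_0$ that attracts every non-constant solution tending to $\zeta_0$ in backward time.

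Proof of Claim 4: At $\lambda_*$ the field is Hamiltonian:

$$6iX=\frac{\partial K}{\partial\bar\zeta},\qquad K=14(\operatorname{Im}\zeta)^2+|\zeta|^2\operatorname{Re}\zeta+\tfrac78|\zeta|^4.$$

The imaginary part of $6iX$ is $\big(14+\operatorname{Re}\zeta+\frac74|\zeta|^2\big)\operatorname{Im}\zeta$, and the first factor is positive. It follows that the only critical points of $K$ are $0$ and the non-degenerate minimum $-6/7$. Hence $\{K\le2\}$ is a closed topological disc, and $\{K=1\}$ is a periodic orbit surrounding both points. The disc does not contain $-2$, because $K(-2)=6$.

For $\varepsilon>0$ use the Hermitian product $(\xi,\xi')=\langle\xi,\bar\xi'\rangle$ and its norm. By (4), the projections $\Pi$, $\bar\Pi$ and $e\ell$ are orthogonal. Let $T_0$ and $X_0$ be obtained from $T$ and $X$ by replacing $\Lambda$ with $\operatorname{Re}\Lambda$. The cubic field (10) then becomes $-i$ times the gradient of the real function $\frac14\big(T_0(\chi\circ\chi),\chi\circ\chi\big)$. This field is Hamiltonian and preserves volume. It also preserves $E=\|\chi\|^2$, because the function is invariant under $\chi\mapsto e^{it}\chi$.

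Put $N(\zeta)=\|\zeta v_1+v_2\|^2/\|v_2\|^2$. In the coordinates $(E,\arg z_2,\zeta)$, volume has density proportional to $EN^{-2}$, and $\dot\zeta$ is proportional to $EN^{-1}X_0$. Hence $\operatorname{div}(N^{-3}X_0)=0$.

Now $X=X_0+\frac16(\operatorname{Im}\Lambda)L\Gamma_2$, and $N\to1$ coefficientwise as $\varepsilon\to0$. Also $\operatorname{Im}\Lambda=-\eta/(1+4\eta^2)<0$. Thus, uniformly on $\{K\le2\}$,

$$\operatorname{div}(N^{-3}X)=\tfrac16\operatorname{Im}\Lambda\,\big(3|\zeta+2|^2+o(1)\big)<0.\tag{17}$$

This proves the assertion about the trace. By the Bendixson-Dulac argument, the disc contains no periodic or homoclinic orbit.

The only equilibria in the disc are $\zeta_0$ and one point $\zeta_s$ near $-6/7$. Indeed, $\varphi$ is strictly convex near $0$ by (16), so its double zero is its only zero there. The point $\zeta_s$ is a sink, because its determinant is positive and its trace is negative.

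Take a short segment transverse to $\{K=1\}$. For small $\varepsilon$, the orbit starting at their intersection returns to the segment after one turn. This arc and a piece of the segment bound a Jordan domain in $\{K<2\}$ with both equilibria in its interior. By (17) and Green's theorem, the piece of the segment is crossed inward. So the domain is positively invariant.

A non-constant solution emanating from $\zeta_0$ stays in this domain. If it did not converge to $\zeta_s$, the Poincaré-Bendixson theorem would give a periodic orbit or an orbit homoclinic to $\zeta_0$. Both have been excluded. $\triangleleft$

We now fix $\varepsilon>0$ so small that $A_0$ has negative entries, Claims 3 and 4 hold, and the following statements hold.

- **(P1)** There is a real linear functional that annihilates the range of $\nabla X(\zeta_0)$ and is positive both on $Y(\zeta_0)$ and on the second derivative of $X$ at $\zeta_0$ along the kernel of $\nabla X(\zeta_0)$.
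- **(P2)** The second zero of the quadratic polynomial $L$ is not a zero of $X$.
- **(P3)** $\operatorname{Re}\big(\overline{Q_1^{(1)}}\,s_1^{(3)}\big)>0$ at $\zeta_0$.

Each follows by continuity from $\lambda_*$. There $\nabla X(0)$ has rank one with kernel $\mathbb R$, and the functional $-\operatorname{Im}$ takes the values $2/3$ and $1/2$ in (P1), by Claim 2 and (16). For (P2) we have $6iX(-4)=-88$. The quantity in (P3) equals $2$.

By (6), $(\operatorname{diag}(h)A_0)^S$ is negative semidefinite. For any matrix (5), the function $\Theta(x)=(A^{-1}\ln x)_5$ satisfies

$$\dot\Theta=x_5-1.\tag{18}$$

If $W$ is constant along a positive solution for $A_0$, then $\ell(\xi)\equiv0$ and $\Theta$ is bounded. By (18), $x_5\le6$ at some time, and Claim 3 gives $x\equiv1_5$. So $W$ is a LaSalle function for $A_0$.

**Step 3: The perturbation.** Keep $\varepsilon,\eta,\theta$ fixed. By (16), we may assume that $\partial_u^2\varphi$ and $\partial_\gamma\varphi$ are non-zero at the point chosen in Step 2. The equations $\varphi=\partial_u\varphi=0$ then determine $u$ and $\gamma$ as smooth functions of small $\mu$. This gives competitive matrices $A_\mu\to A_0$ and equilibria $\zeta_\mu=\zeta_0+O(\mu)$ of their fields $X$, each with one zero and one negative eigenvalue. From here on, constants are independent of small $\mu\ge0$.

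Choose real affine coordinates $(a,b)$, centered at $\zeta_\mu$ and continuous in $\mu$, that diagonalize $\nabla X(\zeta_\mu)$. Let a prime denote $I^{-1}d/dt$. By (9) and (P1), with a suitable sign of $a$,

$$\begin{aligned}a'&=k_1a^2+k_2I+O\big(|ab|+b^2+|a|^3+I(|a|+|b|)+I^{3/2}\big),\\ b'&=-k_3b+O(a^2+b^2+I),\end{aligned}\tag{19}$$

where $k_1,k_2,k_3$ are bounded below by a positive constant. Take $M$ large, and then a small closed disc $\Delta$ centered at $\zeta_0$ that does not contain $\zeta_s$. There is $c>0$ such that

$$(a-Mb^2)'\ge c\,(a^2+b^2+I)\tag{20}$$

for $\zeta\in\Delta$ and all small $I$ and $\mu$. With $I=0$, the same inequality holds for the planar equation $\zeta'=X(\zeta)$.

Claim 5: For every small $\mu>0$, the equilibrium $1_5$ is unstable for $A_\mu$.

Proof of Claim 5: Substitute the series of Step 1 into (6) and take the zeroth harmonic of degree four. The quadratic part of $W$ is $\|\chi\|^2$, and at $z=(\zeta_\mu,1)$ we have $f^{(3)}=f_2^{(3)}z$. At this point, therefore,

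$$\|\chi\|^2\operatorname{Re}f_2^{(3)}=-\frac\eta\kappa\big|s_2^{(2)}\big|^2+\mu c_1\operatorname{Re}\Big(\overline{Q_1^{(1)}}s_1^{(3)}+\overline{Q_2^{(2)}}s_2^{(2)}\Big).$$

By (10) and (14), $s_2^{(2)}(\zeta_\mu)=O(\mu)$. By (P3), the right side is positive for small $\mu>0$.

Fix such a $\mu$. By (9), there is $\beta>0$ such that $I'\ge\beta I$ near $(\zeta,I)=(\zeta_\mu,0)$. By (19), $\varrho=(a^2+b^2)^{1/2}$ satisfies $\varrho'\le C(\varrho^2+I)$ where it is positive. On the surface $\varrho=2CI/\beta$, this gives $\varrho'<2CI\le(2CI/\beta)'$ for small $I>0$.

Hence, for a small $I_1>0$, a solution can leave the region $\{\varrho\le2CI/\beta,\ 0<I\le I_1\}$ only through $I=I_1$. It does so, because $\dot I\ge\beta I^2$ there. The region contains points arbitrarily close to the equilibrium. $\triangleleft$

Claim 6: There is a neighborhood of $1_5$, independent of small $\mu\ge0$, such that every solution for $A_\mu$ that eventually remains in it converges to $1_5$.

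Proof of Claim 6: Let $\mathcal X=X/(1+|\zeta|^2)$, computed for $\mu=0$. This is the smooth vector field induced by $f^{(3)}(z)/|z|^2$ on the Riemann sphere. Call a $C^1$ curve on the sphere a *$\nu$-solution* if its velocity differs from $\mathcal X$ by at most $\nu$.

We first prove a dichotomy. There are $\nu>0$ and an open disc $\Delta'\subset\Delta$ centered at $\zeta_0$ such that every $\nu$-solution on $[0,\infty)$ eventually remains in $\Delta$ or eventually avoids $\Delta'$.

If not, then for each large $j$ some $(1/j)$-solution visits both the $(1/j)$-neighborhood of $\zeta_0$ and the complement of $\Delta$ at arbitrarily large times. Shift to zero the first time at which it reaches $\partial\Delta$ after a visit to that neighborhood. The duration of this passage tends to infinity with $j$. A subsequence therefore converges, locally uniformly, to a solution of $\mathcal X$ that lies in $\Delta$ at negative times and on $\partial\Delta$ at time zero.

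By (20), this solution emanates from $\zeta_0$. By Claim 4, it converges to $\zeta_s$. A small ellipse around the sink, disjoint from $\Delta$, traps all $\nu$-solutions with small $\nu$. The curves of the subsequence enter it for large $j$ and cannot return to $\Delta$. This contradiction proves the dichotomy.

By the center manifold theorem, it remains to consider a non-zero solution of (8) with $|z(t)|\le\delta$ for all $t\geq0$, where $\delta$ is small. If $\int_0^\infty|z|^4dt<\infty$, then $z\to0$ by uniform continuity. Assume that the integral diverges. Then $\tau=\int|z|^2dt$ tends to infinity, and in the time $\tau$ the curve $\zeta$ is an $O(\mu+\delta^2)$-solution.

This curve cannot eventually remain in $\Delta$, since (20) would then bound $\int I^2dt$. So it eventually avoids $\Delta'$. Let $E=\|\chi\|^2$ be defined with the parameters of $A_0$. By (10), its derivative along the cubic field of $A_0$ is

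$$2\operatorname{Im}\big(T(\chi\circ\chi),\chi\circ\chi\big)=\frac2\kappa\operatorname{Im}\Lambda\,|L|^2.$$

Consequently

$$\frac{d\ln E}{d\tau}=-\psi(\zeta)+O(\mu+\delta^2),$$

where $\psi\ge0$ is continuous on the sphere and vanishes only at the two zeros of $L$.

By (P2) and compactness, the integral of $\psi$ over a unit time interval has a positive lower bound for solutions of $\mathcal X$ starting outside $\Delta'$. The same then holds for $\nu$-solutions with small $\nu$. For small $\mu$ and $\delta$, it follows that $E\to0$. $\triangleleft$

Claim 7: Given a neighborhood of $1_5$, for all small $\mu>0$ every positive solution for $A_\mu$ eventually remains in it.

Proof of Claim 7: The entries of $A_\mu$ are uniformly negative, so $\sum_j x_j$ satisfies a logistic differential inequality. Hence all solutions eventually remain in one compact set $\Sigma\subset\mathbb R^5_+$. By (6), there are $c,C>0$ such that $\dot W\le-c\,\ell(\xi)^2+\nu$ at positive points of $\Sigma$, where now $\nu=C\mu$. By (18), $V=W-\nu\Theta$ satisfies

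$$\dot V\le2\nu-\big(c\,\ell(\xi)^2+\nu x_5\big).\tag{21}$$

Also $|\Theta|\le C'(1+W)$ for some constant $C'$. For small $\mu$, therefore,

$$\tfrac12W-C'\nu\le V\le\tfrac32W+C'\nu.\tag{22}$$

Let $\mathcal B$ be a small open ball centered at $1_5$. We assert that there is $t_*>0$ such that, for all small $\mu>0$, every solution segment of duration $t_*$ in $\Sigma\setminus\mathcal B$ satisfies

$$\int_0^{t_*}\big(c\,\ell(\xi)^2+\nu x_5\big)\,dt\ge3\nu t_*.\tag{23}$$

Otherwise, for each $j$ there is a segment of duration $j$ that violates (23), with $0<\nu_j\le j^{-2}$. On these segments $\int\ell(\xi)^2dt\to0$, and $x_5(t_j)\le6$ for some $t_j\le j/2$. A limit point of the states at the times $t_j$ lies outside $\mathcal B$. It starts a solution for $A_0$ with $\ell(\xi)\equiv0$ and $x_5(0)\le6$, contrary to Claim 3.

By (21) and (23), $V$ decreases by at least $\nu t_*$ on each positive segment of this kind. Since $V$ is bounded below, every positive solution visits $\mathcal B$ after it has settled in $\Sigma$. Split each later excursion from $\mathcal B$ into intervals of length $t_*$ and one shorter interval. This gives

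$$V(x(t))\le\sup_{\mathcal B}V+2\nu t_*$$

for all large $t$. By (22), the eventual values of $W$ become arbitrarily small if we first choose $\mathcal B$ small and then $\mu$ small. The sublevel sets of $W$ shrink to $1_5$, which proves the claim. $\triangleleft$

Claims 6 and 7 show that $1_5$ is globally attractive for $A_\mu$ for all small $\mu>0$. Together with Claim 5 and Step 2, this proves (a) for $n=5$, and (b).

**Step 4: Higher dimensions.** Suppose that $1_n$ is globally attractive and unstable for $A$. Put

$$\tilde A=\begin{bmatrix}A&-A1_n\\0&0\end{bmatrix},\qquad c=2\max_{j,k}|\tilde A_{jk}|,\qquad\hat A=\tilde A-c\,1_{n+1}1_{n+1}^T.$$

All entries of $\hat A$ are negative, and $\tilde A1_{n+1}=0$. For a positive solution $y$ of the system with matrix $\hat A$, set $x_j=y_j/y_{n+1}$ for $j\le n$, and $\sigma=\sum_jy_j$. Then

$$\dot x=y_{n+1}\operatorname{diag}(x)A(x-1_n),\qquad\dot\sigma=y^T\tilde Ay+c\sigma(n+1-\sigma).$$

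Since $|y^T\tilde Ay|\le c\sigma^2/2$, the sum $\sigma$ stays in a compact subset of $(0,\infty)$. The curve $x$ follows a positive orbit of (1), so it is bounded. Hence $y_{n+1}=\sigma/(1+\sum_jx_j)$ is bounded away from zero.

Thus $x$ traverses its whole forward orbit and converges to $1_n$. Then $y^T\tilde Ay\to0$, so $\sigma\to n+1$ and $y\to1_{n+1}$. Stability of $1_{n+1}$ would imply stability of $1_n$, by taking $y_{n+1}(0)=1$. Induction on $n$ completes the proof. $\triangleleft$

## 5. Conclusions

Five is the least number of species for which a globally attractive interior equilibrium of a Lotka-Volterra system can be unstable, and the threshold is the same for competitive systems. From this dimension on, no family of LaSalle functions on the open orthant can characterize global attractivity.

By Theorem 1, the phenomenon requires at least four imaginary eigenvalues. It therefore places no restriction on criteria for Hurwitz matrices, one of the directions proposed in [8]. Proposition 1 also leaves open the use of smaller trapping regions $F$. Our proof gives no numerical bounds on $\varepsilon$ and $\mu$, and we do not know whether a five-species example exists with two distinct frequencies.
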